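# Learning Real Time One-Counter Automata from a Segment of Nearly Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let L be accepted by a deterministic real time one-counter automaton (ROCA) with n states, resets allowed. We give a polynomial time algorithm that constructs a ROCA for L from the initial segment B_N of the behavior graph of L, where N = O(n² log n). The segment must be exact, but the algorithm needs no counter values and asks no further queries. Depth Ω(n²) is necessary, so N is optimal up to a logarithmic factor. The output has O(n^{7/2} log^{3/2} n) states.

If learning B_N costs h(N, m), where m is the length of the longest counterexample, then L is learned at cost h(N, m) plus a polynomial in n and the alphabet size. With membership queries and shortest counterexamples, the whole process takes polynomial time.

## 1 Introduction

Fahmy and Roos [FR95] learn a ROCA language in two steps. They first learn the part B_N of its minimal infinite automaton that lies within distance N of the initial state. They then decompose B_N into a control structure and a counter. Their cost is O(h(N, m) + N² log N), where N must be large enough for the graph to be seen repeating. Such an N can be superpolynomial in the number of states of the ROCA. We determine, up to a logarithmic factor, the depth that is really needed. Throughout, n counts control states and N is a depth.

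**Main Theorem.** There is a function N(n) = O(n² log n) with the following property. Let L ⊆ Σ* be accepted by a ROCA with at most n states. Given B_{N(n)}, a deterministic algorithm constructs a ROCA for L with O(n^{7/2} log^{3/2} n) states, in time polynomial in n and |Σ|. A segment of depth o(n²) does not in general determine L, whatever the running time.

Berman and Roos [BR87] announced polynomial time learning of the one-counter automata of Valiant and Paterson [VP75]; see [BGJ13] for reservations about the proofs. The algorithms of Neider and Löding [NL10] and of Bruyère, Pérez and Staquet [BPS22] have access to counter values. They also wait for the graph to repeat, and have exponential worst case bounds.

The closest work is that of Mathew, Penelle and Sreejith [MPS25], who learn our class in polynomial time from membership queries and shortest counterexamples. The region that their algorithm examines extends to depth f(12(n+1)^{12}). Here f is the polynomial of [BGJ13] that bounds distinguishing words, and their analysis takes it to be at least quartic. They guarantee an output of polynomial size. Our improvements are the nearly optimal depth and the explicit low degree bound on the output. We do not claim a low degree for the cost of learning B_N, or that the exponent 7/2 is optimal.

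Several ingredients are borrowed. Exit points and parallel breadth first search come from [FR95]. Pumping lexicographically least words to obtain sequences of states comes from [MPS25]. Our exchange of cycles adapts the subset sum argument of Eisenbrand and Shmonin [ES06]. Doing linear algebra on languages inside a division ring follows Harju and Karhumäki [HK91]. The main new step is a minimum cut test which proves that a pattern observed for O(n²) letters continues forever.

Section 2 describes the method on an example. Section 3 gives definitions and structural properties. Section 4 contains the decomposition theorem, the algorithm and its complexity. Two lemmas are proved in the Appendix.

## 2 The Learning Process

Consider the following variant of an example in [MPS25]. For a finite set P of primes let

L = { aⁱ c_p bⁱ e : p ∈ P and p divides i }.

A ROCA counts the a's, and checks divisibility by p while counting down. Its size is linear in the sum of the primes. In the behavior graph, c_p leads from the state of aⁱ to the dead state exactly when p does not divide i. So the period of the graph is the product of the primes.

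We do not wait for this period. We consider sequences of states, called *ladders*, such as those reached by aⁱ or by aⁱc_p for i = 0, 1, 2, …. Reading a shifts the first ladder up by one place. Reading b^p shifts the second down by p places, apart from its first p terms. Finitely many relations of this kind describe L. The control structure remembers a ladder, and the counter remembers a position in it.

The difficulty is that a shallow segment shows only a few terms of each ladder. If we guess the length of the underlying cycle wrongly, a relation may hold for every visible term and fail later. We therefore accept a system of relations only if at most n of its ladders are needed to decrement the counter. This bounds the dimension of the possible errors, and forces any error to show itself inside the segment.

## 3 Definitions and Properties of One-Counter Automata

### 3.1 The Automaton and Its Behavior Graph

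A ROCA has a finite set of states, an initial state, a set of final states, and a counter that starts at 0. A transition is determined by the state, the input letter, and whether the counter is zero. It chooses the next state and increments, decrements, preserves or resets the counter. A zero counter is never decremented; the error state of [FR95] is simulated by one rejecting sink. Acceptance is by final state.

Fix a ROCA A for L with at most n states, where n ≥ 2. Let [q, c] be the language accepted from state q with counter c. A *walk* is a sequence of consecutive transitions that apply to a positive counter and do not reset it. Its *effect* is the change it makes to the counter. A *cycle* is a nonempty closed walk. A simple cycle has length at most n.

Write [u] = u⁻¹L = {w : uw ∈ L}. The *behavior graph* B has the languages [u] as states, with initial state L and a transition from [u] to [ua] on the letter a. A state is final if it contains the empty word ε.

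Order words by length and then lexicographically. The *access word* of a state of B is the first word that reaches it, and its *depth* is the length of that word. The segment B_N is the subgraph induced by the states of depth at most N. It has at most n(N+1) states, and it tells us whether [u] = [u′] whenever |u|, |u′| ≤ N.

Let K be the least positive integer with 2^K > 2Kn + 1, so that K = O(log n). Put

Δ₀ = (57 + 13K)n²,  Δ = Δ₀ + 8n²,  N = N(n) = Δ + 45n².

A state of B is *inner* if its depth is less than Δ. It is an *exit state* if its depth is exactly Δ.

### 3.2 Results Used

**Fact 1** [CCHPW19, Theorem 2.2]. In a one-counter system with s states, zero tests and updates in {−1, 0, 1}, a configuration with counter c that is reachable from a configuration with counter 0 is reachable from it in at most 14s² + sc steps.

A reset can be simulated by a copy of its target state that empties the counter. Hence every reachable configuration (q, c) of A is reached by a word of length at most 56n² + 2nc.

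**Fact 2** [BGJ13; see also MPS25, Proposition 2]. Two inequivalent ROCAs differ on a word whose length is polynomial in their numbers of states. Equivalence is decidable in polynomial time.

This also applies to the languages [q, c]. Keeping the unspent part of c in the control gives a ROCA for [q, c] with at most n(c+1) states.

**Fact 3** (Mal'cev and Neumann; see [Neu49]). For a group with an order invariant under left and right multiplication, the formal sums with rational coefficients and well-ordered support form a division ring. Free groups have such orders.

Order the free group on Σ first by total exponent and then by any such order. Let 𝔽 be the resulting division ring. Since Σ* is well ordered, 𝔽 contains every power series in the noncommuting variables Σ. We identify a language with the sum of its words.

Let ord β be the total exponent of the least element in the support of β, and let ord 0 = ∞. For a power series, this is the length of a shortest word with nonzero coefficient. Orders add under multiplication, and a sum with a unique term of least order is nonzero.

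### 3.3 Sequences of Languages

Sequences s = (s₀, s₁, …) over 𝔽 form a left vector space. The *shift* S deletes the first term. The *dimension* of s is the dimension of the span of s, Ss, S²s, …. The dimension of a difference is at most the sum of the two dimensions.

We also use an interleaving rule. Let V be closed under S and have dimension at most m. If each of the ℓ sequences (s_{r+iℓ})_{i≥0}, 0 ≤ r < ℓ, lies in V, then s has dimension at most ℓm. Indeed, all such s form a space that is closed under S and isomorphic to V^ℓ.

**Lemma 3.1.** If a sequence of power series has dimension at most m, where m ≥ 1, then the least order of its terms is attained among the first m terms.

The proof is in the Appendix.

**Lemma 3.2.** Let d ≥ 1 and write Λ(q, c) = ([q, c + id])_{i≥0}. There is a space V_d of dimension at most n + 1, closed under S, that contains every Λ(q, c) with c ≥ 0 and every constant sequence.

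*Proof.* Start in (q, c + id). Let G_p be the set of words that, without a reset, bring the counter to id for the first time and end in state p. Let g be the set of accepted words with no prefix in any G_p. Neither set depends on i, because the counter is positive until that moment and a reset erases it. By determinism,

[q, c + id] = ∑_p G_p · [p, id] + g.

So take V_d to be the span of the Λ(p, 0) and the constant sequence 1. It is closed under S because SΛ(p, 0) = Λ(p, d). ∎

By Lemma 3.1, two sequences of languages in V_d that agree on their first n + 1 terms are equal.

### 3.4 The Structure of Access Words

A word is *least* if no earlier word reaches the same configuration of A. Access words are least, and so are prefixes of least words.

**Lemma 3.3.** Every least word of length at least Δ₀ has the form x y^m z, where:

- (a) x reaches a configuration (p, c), the word y labels a simple cycle from p with effect d ≥ 1, and n < c ≤ nd + n;
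- (b) |x| ≤ Δ₀ − 10n² and m ≥ 10n;
- (c) |z| < nd, and the counter stays positive while z is read.

The cycles obtained from two such words are equal or have no state in common.

The proof is in the Appendix.

Let v be an exit state with access word u = x y^m z. Write ℓ_v = |y| and d_v = d. The *ray* of v is the infinite word α = x y^ω. Let α_j be its prefix of length j, and let η(j) be the counter after α_j. Let t be the length of the longest common prefix of u and α. From now on z denotes the remainder, so that u = α_t z. Then

|z| < n d_v,  t ≥ Δ₀ + 7n²,  and η(j) > 10n d_v for all j ≥ Δ₀.  (1)

The learner knows neither ℓ_v nor d_v, but it can compute α. The 2n letters of u after position Δ₀ have period ℓ_v ≤ n. By the theorem of Fine and Wilf [FW65], their least period divides ℓ_v. Continuing with this least period gives α.

**Corollary 3.1.** Among the exit states with a given cycle C of effect d, the number η(Δ) takes at most d values.

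*Proof.* Following C forwards and backwards, with integer counter values, divides the configurations on C into d tracks. Suppose that two rays are at different points of one track at time Δ₀. The leading ray joined the track with counter at most nd + n. All earlier points of the track have counter below nd + 2n, whereas the other ray has counter above 10nd. So the leading ray has already passed through the configuration of the other. This contradicts the leastness of the other ray's prefix of length Δ₀. ∎

## 4 Decomposing the Initial Segment

### 4.1 The Ladders of an Exit State

Fix an exit state v, with α, t and z as above. A *label* is a pair (ℓ, d) with 1 ≤ ℓ, d ≤ n. The *true label* is (ℓ_v, d_v). Given a label, an integer j ≥ Δ₀ and a word w, define the ladder

λ(j, w) = ([α_{j+iℓ} w])_{i≥0}.

Quotients act term by term, so a⁻¹λ(j, w) = λ(j, wa). Also Sλ(j, w) = λ(j + ℓ, w).

For the true label, put c₀ = η(t). Call (q, c) *attainable* if some walk leads from a configuration of the ray, at a time at least Δ₀, to state q with counter congruent to c modulo d. The sign of the counter is ignored in this definition. Put

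X* = { Λ(q, c) : (q, c) is attainable and |c − c₀| ≤ 5nd }.

**Lemma 4.1.** For the true label the following hold.

- (a) Let j ≥ Δ₀ and |w| ≤ nd. Then λ(j, w) is either Λ(q, c), with (q, c) attainable and |c − η(j)| ≤ nd, or a constant ladder whose value is an inner state [q, c] with c ≤ nd.
- (b) Let ρ ∈ {1, 5}, and let (q, c) be attainable with |c − c₀| ≤ ρnd + 1. Then some word α_j w with |w| < nd and |j − t| < (ρ+2)nℓ reaches (q, c), and λ(j, w) = Λ(q, c). If also c ≤ c₀ − 5nd, then [q, c] is inner.

*Proof.* (a) By (1), w cannot count down to zero. So the same transitions are used on w for every i. If none is a reset, we are in the first case. Otherwise the final configuration is independent of i. By Fact 1 it is reached within 56n² + nd < Δ letters.

(b) Extend η from j ≥ Δ₀ to all integers by the rule η(j + ℓ) = η(j) + d. Then

|η(t + iℓ + r) − c₀ − id| < nd  whenever |r| < ℓ.  (2)

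A shortest walk witnessing attainability repeats no pair of a state and a residue modulo d. Its word w therefore has length below nd. Change its starting time j by a multiple of ℓ so that it ends with counter exactly c. Then |η(j) − c₀| ≤ (ρ+1)nd, and (2) gives |j − t| < (ρ+2)nℓ. In particular j ≥ Δ₀, so by (1) the walk is an actual computation.

If c ≤ c₀ − 5nd, then η(j) < c₀ − 4nd. By (2) we get j < t − 3nℓ, and hence |α_j w| < Δ. ∎

### 4.2 Testing a Label

Put I = ⌈20n²/ℓ⌉. The *window* of a ladder is the list of its first I terms. Write μ ≃ ν if the windows of μ and ν are equal. The test has three steps.

**Step 1: parallel search.** Find the windows of all λ(j, w) with |j − t| ≤ 7nℓ and |w| ≤ nd. The window of λ(j, w) determines that of λ(j, wa), so a breadth first search suffices. Keep one pair (j, w) for each window, and let Y be the set of the corresponding ladders. Reject the label as soon as |Y| > 21n²d.

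Call μ ∈ Y *central* if its window is also found by the same search restricted to |j − t| ≤ 3nℓ.

**Step 2: reduction.** A ladder ν is reduced by the first applicable rule, with ties broken in a fixed way.

- (R1) If its window consists of a single inner state, it reduces to that state.
- (R2) If ν ≃ S^k μ for a central μ and some 0 ≤ k ≤ 16n, it reduces to (μ, k).
- (R3) If ν ≃ μ for some μ ∈ Y, it reduces to (μ, 0).

If no rule applies, the reduction fails. We say that ν *reduces into* a set X if it reduces to an inner state or to a pair (μ, k) with μ ∈ X.

**Step 3: the cut.** The *required* ladders are λ(t, z) and all λ(j + 7nℓ + r, w), where (j, w) is a kept pair and 0 < r < ℓ. The label *passes* if there are sets Γ ⊆ X ⊆ Y, with |Γ| ≤ n, such that:

- (T1) every required ladder reduces into X;
- (T2) for μ ∈ X, the states in its window are all final or all nonfinal, and every a⁻¹Sμ reduces into X;
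- (T3) for μ ∈ X ∖ Γ, every a⁻¹μ reduces into X;
- (T4) for μ ∈ Γ, the state μ₀ is inner.

This is a minimum cut problem. Use a source, a sink, and two nodes μ and μ̂ for each μ ∈ Y. The target of a reduction to (μ, k) is the node μ. The target of a failed reduction is the sink, and a reduction by (R1) has no target. Draw arcs of infinite capacity:

- from the source to the targets of the required ladders;
- from μ to the targets of the ladders a⁻¹Sμ;
- from μ̂ to the targets of the ladders a⁻¹μ;
- from μ to the sink, if its window mixes final and nonfinal states.

Finally draw an arc from μ to μ̂, of capacity 1 if μ₀ is inner and of infinite capacity otherwise. The label passes exactly when there is a cut of capacity at most n. The nodes μ on the source side form X, and the cut arcs give Γ.

All words inspected have length at most Δ + 45n². So the test uses only B_N, and it takes polynomial time.

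**Lemma 4.2.** The true label passes.

*Proof.* By Lemmas 3.2 and 4.1(a), the members of Y lie in V_d, where equality of windows is equality of ladders. By (2), each is either some Λ(q, c) with |c − c₀| ≤ 9nd, or one of at most n(nd + 1) constant ladders. Hence |Y| ≤ 21n²d. Each central ladder lies in X* or is constant with an inner value. By Lemma 4.1(b), X* ⊆ Y.

We claim that ν = Λ(q, c) reduces into X* whenever (q, c) is attainable and −5nd ≤ c − c₀ ≤ 17nd. Assume that (R1) does not apply. If (R2) applies, its target cannot be constant with an inner value, so the target lies in X*. If c ≥ c₀ − nd, then (R2) does apply: some k ≤ 16n satisfies |c − kd − c₀| ≤ nd, and Λ(q, c − kd) is central by Lemma 4.1(b). In the remaining case ν itself lies in X*, and (R3) applies. This proves the claim.

Take X = X*, and let Γ consist of the Λ(q, c₀ − 5nd) with (q, c₀ − 5nd) attainable. Then |Γ| ≤ n, and Lemma 4.1(b) gives (T4).

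By Lemma 4.1(a) and (2), a required ladder is either constant with an inner value, or has the form Λ(q, c) with (q, c) attainable and −2nd ≤ c − c₀ ≤ 16nd. This gives (T1).

Now consider Λ(q, c) ∈ X*. Its terms are final exactly when q is final. A resetting letter leads to a reachable configuration with counter zero, whose language is inner by Fact 1. Any other letter changes the counter by at most one. The result is in the range of the claim if we first apply S, and also without S if c > c₀ − 5nd. This gives (T2) and (T3). ∎

### 4.3 The Decomposition Theorem

Suppose that a label passes with sets X and Γ. Put e(μ) = 1 for μ ∈ Γ, and e(μ) = 0 for μ ∈ X ∖ Γ. For μ ∈ X and a ∈ Σ, the reduction of a⁻¹S^{e(μ)}μ proposes one of the relations

a⁻¹μ_i = μ′_{i−e(μ)+k}  or  a⁻¹μ_i = b,  for all i ≥ e(μ).  (3)

Here μ′ ∈ X and 0 ≤ k ≤ 16n, or b is an inner state. The test has checked these relations for i < I.

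**Theorem 4.1.** Suppose that (ℓ, d) passes and d ≤ d_v. Then every relation (3) holds for all i ≥ e(μ). For each μ ∈ X, the terms of μ are all final or all nonfinal.

The theorem assumes nothing about how ℓ is related to ℓ_v.

*Proof.* We define the languages that the relations predict, and show that they are the actual ones.

For μ ∈ X and i ≥ 0, define f(μ, i) as follows. If i < e(μ), put f(μ, i) = μ_i. Otherwise f(μ, i) contains ε exactly when μ₀ does, and a⁻¹f(μ, i) is f(μ′, i − e(μ) + k) or b, as (3) prescribes. This determines the languages by induction on word length. Write f(μ) for the sequence (f(μ, i))_{i≥0}.

*The predicted sequences have small dimension.* View (μ, i) as a configuration with counter i. The counter decreases only at members of Γ, and only by one. So a computation from (μ, i + k) is independent of i until it first visits some (γ, i) with γ ∈ Γ. As in Lemma 3.2,

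f(μ, i + k) = ∑_{γ∈Γ} G_γ · f(γ, i) + g,

where G_γ and g depend on μ and k but not on i. Let W be the span of all sequences S^k f(μ) and the constant sequence 1. It is closed under S, and its dimension is at most |Γ| + 1 ≤ n + 1.

*Errors in a window do not have least order.* Put D(μ, i) = f(μ, i) − μ_i. Suppose that these series are not all zero, and let p be their least order. Let i < I. If i < e(μ), then D(μ, i) = 0. Otherwise (T2) shows that D(μ, i) has no constant term. The checked instances of (3) show that each a⁻¹D(μ, i) is zero or is another of the series D. Hence

ord D(μ, i) > p  for all μ ∈ X and i < I.  (4)

*Neither do the later errors.* Fix μ ∈ X, with kept pair (j, w). Define two sequences s and s′, indexed by single letters of the ray. For 0 ≤ r < ℓ and i ≥ 0, let

s_{r+iℓ} = [α_{j+7nℓ+r+iℓ} w].

Let s′_{iℓ} = f(μ, 7n + i). For r > 0, let s′_{r+iℓ} be f(μ′, i + k) or b, according as the required ladder λ(j + 7nℓ + r, w) reduces to (μ′, k) or to b. By (T1) this is well defined.

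The sequence s′ interleaves ℓ members of W. On the other hand, |w| ≤ nd ≤ n d_v. So Lemma 4.1(a), applied with the true label, shows that s interleaves ℓ_v members of V_{d_v}. Therefore s′ − s has dimension at most

(ℓ + ℓ_v)(n + 1) ≤ 3n².

Consider a term of index r + iℓ < 3n². Then i + 16n < 19n²/ℓ < I. If r = 0, the term is D(μ, 7n + i). If r > 0, the window comparison shows that it is zero or D(μ′, i + k). By (4), its order exceeds p in every case.

By Lemma 3.1, all terms of s′ − s have order greater than p. These terms include D(μ, i) for every i ≥ 7n, and (4) covers the smaller i. Since μ was arbitrary, no error has order p, a contradiction. So f(μ, i) = μ_i for all μ and i. ∎

### 4.4 The Decomposition Algorithm

The algorithm has two stages. The first constructs a correct ROCA, and the second reduces its size.

**First stage.** For each exit state v, test all n² labels and choose a passing label with least d. By Lemma 4.2 there is one, and it has d ≤ d_v. So Theorem 4.1 applies.

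Build a machine whose control states are the inner states and, separately for each exit state, the members of the chosen set X. An inner state occurs with counter zero and denotes itself. The configuration (μ, i) denotes μ_i, and μ is final when μ₀ is final. The transitions are as follows.

- An inner state follows the transitions of B. If it reaches an exit state v, the machine enters the configuration (μ, k) to which λ(t, z) reduces. Rule (R1) cannot apply to that ladder, since v is not inner.
- A configuration (μ, i) with i ≥ e(μ) follows (3). It resets the counter when the successor is an inner state b.
- A configuration (μ, 0) with μ ∈ Γ behaves like the inner state μ₀.

By induction, the configuration reached on a word u denotes [u]. So the machine accepts L. Its counter updates lie between −1 and 16n. Keeping the counter's remainder modulo 16n in the control, and its quotient in the counter, gives a ROCA H of polynomial size.

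**Exact comparisons.** With H in hand, we can compare entire ladders for any labels. Encode a ladder ν as the language

{ #^{ni} ♮^{n²+1} w′ : i ≥ 0, w′ ∈ ν_i },

where # and ♮ are new letters. For the ladders ν = λ(j, w) used below, this language has a ROCA of polynomial size. It starts H in the configuration reached on α_j. It simulates ℓ further letters of α during each block of n letters #, and it simulates w during the letters ♮. Constant ladders are encoded in the same way.

Fact 2 now decides equality of ladders in polynomial time. Restricting w′ to ε decides whether the terms of a ladder are all final or all nonfinal.

**Second stage.** Call a finite set Z of ladders *closed* if, for every μ ∈ Z and a ∈ Σ:

- (C1) the terms of μ are all final or all nonfinal;
- (C2) a⁻¹μ₀ is inner, or equals μ′₀ or μ′₁ for some μ′ ∈ Z;
- (C3) a⁻¹Sμ is constant with an inner value, or equals S^k μ′ for some μ′ ∈ Z and k ∈ {0, 1, 2}.

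Unions of closed sets are closed. We say that Z *covers* v if v = μ₀ for some μ ∈ Z.

If a closed set Z covers every exit state, then Z and the inner states form the control of a ROCA for L. Again (μ, i) denotes μ_i. Inner states follow B, and a move to an exit state enters a covering ladder with counter zero. Condition (C2) supplies the transitions of a ladder at counter zero. Condition (C3) supplies those at a positive counter, with a reset or with the update k − 1.

For each exit state and each label, repeat the search of Step 1 with exact equality and the same size limit. Delete ladders that violate (C1)–(C3) until none is left to delete. This yields the largest closed subset Z(v, ℓ, d). The label is *available* for v if the search finishes and this subset covers v.

**Lemma 4.3.** The true label is available for v.

*Proof.* As in Lemma 4.2, the search finishes and contains X*. The set X* contains λ(t, z), so it covers v. We check that it is closed.

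Condition (C1) and the resetting letters are handled as in Lemma 4.2. Suppose that a letter leads from (q, c) to (q′, c′) without a reset, where (q, c) is attainable and |c − c₀| ≤ 5nd.

- If |c′ − c₀| ≤ 5nd, use μ′ = Λ(q′, c′) and k = 1.
- If c′ = c₀ + 5nd + 1, use μ′ = Λ(q′, c′ − d) and k = 2. Here [q′, c′] = μ′₁.
- If c′ = c₀ − 5nd − 1, use μ′ = Λ(q′, c′ + d) and k = 0. Here [q′, c′] is inner by Lemma 4.1(b). ∎

It remains to choose labels so that different exit states share ladders.

**Theorem 4.2.** A closed set of size O(n^{7/2} log^{3/2} n) that covers all exit states can be found in polynomial time.

*Proof.* A *group* is a label together with a nonempty set U of exit states for which that label is available. Its weight is the size of the union of the sets Z(v, ℓ, d) over v ∈ U.

We first exhibit a cover by groups of small total weight. For each cycle C of Lemma 3.3, take the exit states with that cycle and give them their true label (ℓ, d). Apart from at most 2n²d constant ladders, all their ladders have the form Λ(q, c) with

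0 ≤ c ≤ N  and  |c − η(Δ)| ≤ 10nd.

The second bound follows from |c − c₀| ≤ 9nd and Δ − t < nd. By Corollary 3.1, the group has weight

O(n · min(N, nd²)) = O(nd √(nN)).

The cycles have no states in common, so their effects sum to at most n. The total weight is therefore O(n² √(nN)) = O(n^{7/2} log^{1/2} n).

Now repeatedly choose, among groups of exit states not yet covered, one with least weight per member. This greedy rule covers M elements at a cost of at most 1 + ln M times the optimum [Chv79]. Here M ≤ n(Δ + 1), which gives the stated size.

Each greedy choice can be made in polynomial time by the selection network of Rhys [Rhy70]. Fix a label and a number θ. Join the source to each eligible exit state with capacity θ. Join that state to its ladders with infinite capacity, and join each ladder to the sink with capacity 1. A minimum cut minimizes weight(U) − θ|U|. Forcing each exit state in turn onto the source side restricts this to nonempty U. There are only polynomially many labels and possible ratios θ, so we can try them all. ∎

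### 4.5 Complexity of Learning and the Depth Required

Sections 4.2–4.4 prove the algorithmic part of the Main Theorem. The learner need not know n. Given a segment of sufficient depth, it uses the largest n for which N(n) does not exceed that depth, and the bounds hold with this n.

In the setting of [FR95], the teacher supplies the counterexamples needed to complete B_N. The cost of learning is then

h(N, m) + (n|Σ|)^{O(1)},  with N = O(n² log n).

The segment to be learned has O(n³ log n) states. The teacher of [MPS25] is also sufficient.

**Corollary 4.1.** Suppose that L has a ROCA with n states, where n is unknown. From membership queries and equivalence queries with shortest counterexamples, a ROCA for L with O(n^{7/2} log^{3/2} n) states can be learned in time polynomial in n and |Σ|.

*Proof.* Try the guesses n′ = 2, 3, … in turn, and put N′ = N(n′). By Fact 2 there is a bound P, polynomial in n′, with the following property. If L has a ROCA with at most n′ states, then distinct states of depth at most N′ + 1 differ on a word of length at most P.

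Put M = N′ + 1 + P. Run Angluin's algorithm [Ang87], in the version of Rivest and Schapire [RS93], until its finite automaton is accepted or receives a counterexample longer than M. All distinguishing suffixes used have length at most M. Their outcomes from (q, c) depend only on q and min(c, M). So at most n(M+1) states are created, and the run takes polynomial time.

The resulting automaton agrees with L on all words of length at most M. Comparing its states on words of length at most P yields B_{N′}, provided the guess is large enough. Decompose this segment and submit the result. Abandon the guess if the procedure fails, exceeds its time or size bound, or receives a counterexample. Some guess n′ ≤ n succeeds. ∎

**Theorem 4.3.** For n ≥ 5, the segment of depth ⌊(n−3)/2⌋² does not determine the language of a ROCA with at most n states, even over one letter.

*Proof.* We use a standard machine with long computations (compare [CCHPW19, Example 2.4]). Put r = ⌊(n−3)/2⌋. A chain of r states counts up to r. A cycle of r states then decrements once per round. When it finds the counter zero at the start of a round, it moves to a final state and then to a sink.

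These 2r + 2 states accept exactly {a^k}, where k = r² + r + 1. One more state gives a ROCA for {a^{k+1}}. For both languages, the segment of depth r² is a path of r² + 1 nonfinal states. ∎

This completes the proof of the Main Theorem. We do not know whether the factor log n in the depth can be removed.

## Appendix

### Proof of Lemma 3.1

The zero sequence needs no proof. Otherwise let p be the least order of a term of s, and let j be the first index at which it occurs. Suppose that j ≥ m. The m + 1 sequences S^{j−k}s, for 0 ≤ k ≤ m, satisfy a nontrivial relation ∑_k β_k S^{j−k}s = 0.

Let k₀ be the least index at which ord β_k is minimal. Term k₀ of the relation reads

∑_k β_k s_{j−k+k₀} = 0.

The summand with k = k₀ has order ord β_{k₀} + p. A summand with k < k₀ has larger order, by the choice of k₀. A summand with k > k₀ has larger order, by the choice of j. So the sum is nonzero, a contradiction. ∎

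### Proof of Lemma 3.3

We begin with two observations.

*Deletion.* Suppose that a word reaches (p, c), where c > ne and e ≥ 1. Consider the last times at which the counter equals 1, 2, …, ne + 1. Two of them have the same state and the same counter modulo e. The factor between them is a cycle of effect je, with 1 ≤ j ≤ n. After the last visit to a value, the counter stays above that value. So the factor can be deleted or doubled, and the new word reaches (p, c − je) or (p, c + je), respectively.

*Exchange.* Suppose that u₀t₁st₂u₁ is least, and that u₀t₁t₁su₁ and u₀st₂t₂u₁ reach the same configuration as it does. Neither word can be shorter, so |t₁| = |t₂|. Lexicographic comparison with the first gives st₂ ≤ t₁s. Comparison with the second gives t₁s ≤ st₂. Hence t₁s = st₂.

**A long repetition.** Let u be least, with |u| ≥ Δ₀, and put T = (56 + 2K)n². Every prefix of u is least. By Fact 1, the counter therefore exceeds Kn at all times after T.

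Between times T + 1 and Δ₀, take K consecutive blocks of 11n² letters. The first n letters of each block contain a simple cycle; choose one per block. Their effects lie in [−n, n], and 2^K > 2Kn + 1. So two different subsets of these cycles have the same total effect. Remove their common members.

Form u⁺ by doubling the cycles of the first subset and deleting those of the second. Form u⁻ in the opposite way. Counter values move by at most Kn, so they stay positive. Both words reach the configuration of u. Their lengths average to |u|, so both have length |u|.

Let y label the first cycle involved, and let s be the next 10n² letters of u. After a common prefix, the three words continue with s, ys and yys, and u is the one with ys. Suppose that s is not a prefix of y^ω, and consider the first mismatch. If s has the smaller letter there, the word continuing with s precedes u. If s has the larger letter, the word continuing with yys precedes u. Both are impossible. So u traverses the cycle at least 10n times in a row, starting no later than time Δ₀ − 10n².

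**The effect is positive.** Let the repetition start in (p, c), and let d be the effect of y. We have d ≠ 0, because a least word repeats no configuration. If d < 0, then c ≥ 10n|d|. Deletion with e = |d| reaches some (p, c − j|d|), with 1 ≤ j ≤ n, by a word shorter than the prefix before the repetition. But u reaches that configuration later, after j copies of y. This contradicts leastness, so d ≥ 1.

**Parts (a) and (b).** Extend the repetition backwards by whole copies of y, as long as it starts in state p with counter above n. Extend it forwards as far as possible. This gives u = x y^m z satisfying (b), where x reaches (p, c) with c > n.

Suppose that c > nd + n. Deletion with e = d gives x = x′t′s, where t′ has effect jd and 1 ≤ j ≤ n. The words x′t′t′s y^{m−j}z and x′s y^{m+j}z both reach the configuration of u. For the second word, this uses c − jd > n. Exchange gives t′s = s y^j. So x = x′s y^j, and x′s reaches (p, c − jd). The repetition could therefore have been extended further back, a contradiction.

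**Part (c).** The word z is read after time T, so the counter stays positive. Suppose that |z| ≥ nd. Two of the first nd + 1 configurations along z have the same state and the same counter modulo d. Thus z = s t′z′, where |st′| ≤ nd and t′ is a cycle of effect jd with |j| ≤ n.

Removing up to n copies of y leaves the counter above 9nd at the end of the repetition. This is enough to read st′t′ with a positive counter. If j ≤ 0, then x y^{m+j}s z′ is shorter than u and reaches the same configuration, which is impossible. If j > 0, exchange applies to y^j and t′, and gives y^j s = s t′. Then z begins with y, which contradicts the maximality of m.

**Disjointness.** Suppose that the cycles of two such words share a state. Let y and y′ be their labels read from that state, with effects d and d′. By (a) and (b), the first word contains y^{d′}, read from that state with counter above n. Replacing this factor by y′^{d} preserves the configuration reached. So y^{d′} does not come after y′^{d} in our order. By symmetry the two words are equal. Since A is deterministic, they label the same walk, and the two simple cycles coincide. ∎
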